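# Regret Replaces Error: Asymptotic Theory for Cross-validated Targeted Estimation with Independently Drawn Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cross-validated targeted maximum likelihood estimation (TMLE) of the additive causal effect, with a bounded outcome and treatment probabilities bounded away from zero and one. The standard theory requires the product of the errors of two initial estimators to be small. We show that if the outcome mechanism and the treatment mechanism are drawn independently, from arbitrary unknown laws, then each error can be replaced by a *regret*: the excess risk over the best possible learner for that law. With sequential sample splitting the TMLE is efficient, in probability over the draw, if both cumulative regrets and their product are $o(n)$, however slowly the errors decay. Fixed mechanisms are the special case in which regret equals error. The result also holds for V-fold splitting with averaged initial estimators and a weighted fluctuation, if the treatment learner does not use outcomes.

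Regret is what the oracle inequality of a super learner controls. In particular, no rate condition is needed if the library for one mechanism contains the Bayes rule for its law and the other learner is consistent. For dependent mechanisms with Wyner common information at most $c$, the worst-case Bayes risk has exact order $\min(1,n^{-1/2}+c/n)$. A general theorem for one-step estimators covers longitudinal treatments.

## 1 Introduction.

Inference based on machine learning rests on two results that do not fit together. The oracle inequality for the super learner (van der Laan et al., 2007) says that it does nearly as well as the best candidate in its library. The central limit theorem for a targeted estimator asks that the learner be close to the truth. In a difficult problem every learner is far from the truth, and the first result then appears to be of no use for the second.

Zheng and van der Laan (2010) introduced the cross-validated targeted maximum likelihood estimator (CV-TMLE) and showed that sample splitting removes entropy conditions on the initial estimators; see also Chernozhukov et al. (2018). In a randomized trial no rate of convergence is needed either. In an observational study the errors of the outcome regression and the propensity score must have a product that is $o_P(n^{-1/2})$. They concluded that one should learn both functions as well as possible, and that super learning is the way to do so. We ask when learning *as well as possible* is enough.

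In the worst case it is not. Some restriction is necessary (Robins and Ritov, 1997), and the product of errors is optimal if only error bounds are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). The known improvements still require a fairly accurate approximation of at least one function. They use smoothness (Robins et al., 2008), one learner with error $o_P(n^{-1/4})$ together with further conditions (van der Laan, 2014; Benkeser et al., 2017; Bonvini et al., 2024; L. van der Laan et al., 2024), or function classes with small approximation and stochastic errors (Gu et al., 2026; Gu, 2026).

The worst-case examples align the fine details of the two functions. We therefore let the two mechanisms be independent random draws, an assumption familiar from Rubin (1978) and Janzing and Schölkopf (2010). Their laws are arbitrary and unknown, and may be point masses. The closest earlier result that we know is due to Ritov et al. (2014). They show that a posterior is root-$n$ consistent, with prior probability one, whenever a uniformly root-$n$ consistent estimator exists. That result concerns the exact posterior under the law generating the truth. We treat arbitrary learners, obtain efficiency, and determine the cost of not knowing the law.

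Let $\mathrm{Err}_Q$ and $\mathrm{Err}_g$ be the mean squared errors of the two learners, summed over training sizes $0,\dots,n-1$. Let $\mathrm{Reg}_Q$ and $\mathrm{Reg}_g$ be the amounts by which these sums exceed their smallest possible values. For bounded outcomes and under positivity, we shall prove that a sequentially cross-validated TMLE satisfies

$$\psi_n^*-\psi_0=P_nD^*(P_0)+R_n,\qquad E|R_n|\le \frac Cn\Big\{1+\sqrt{\mathrm{Reg}_Q\,\mathrm{Reg}_g}+\sqrt{\mathrm{Err}_Q+\mathrm{Err}_g}\Big\},$$

where $D^*$ is the efficient influence curve. The last term is negligible for any consistent learners. The usual argument gives $\sqrt{\mathrm{Err}_Q\,\mathrm{Err}_g}$ in place of the middle term.

Section 2 defines the estimator and the sampling model. Section 3 gives a general theorem and applies it to longitudinal data. Section 4 treats the additive causal effect, super learning, dependent mechanisms and lower bounds. Section 5 returns to V-fold splitting. We close with some remarks, and prove the lemmas in the Appendix.

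## 2 The estimator using sequential sample splitting.

Let $O=(O(1),\dots,O(J))$ take values in a product of standard Borel spaces. We identify a distribution $P$ with its list of kernels, that is, the conditional laws of each coordinate given the preceding ones. The model $\mathcal M$ may require each kernel, at each value of its argument, to lie in a set of laws that is closed under mixtures. It imposes no other restriction. For example, it may require treatment probabilities to lie in $[\delta,1-\delta]$.

Let $\Psi:\mathcal M\to\mathbb R$ have canonical gradient $D^*(P)$, and write $Pf=\int f\,dP$. Put $\varphi(P)=\Psi(P)+D^*(P)$, which we assume to be uniformly bounded and jointly measurable. The second order remainder is

$$R(P,P')\equiv P'\varphi(P)-\Psi(P').$$

We observe $O_1,\dots,O_n$, i.i.d. from $P_0$, with empirical distribution $P_n$. The target is $\psi_0=\Psi(P_0)$. A learner is any measurable rule that computes $\hat P_t\in\mathcal M$ from $O_1,\dots,O_{t-1}$. The $t$-th sample split uses these observations for training and $O_t$ for validation, which gives

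$$\hat\psi_n\equiv\frac1n\sum_{t=1}^n\varphi(\hat P_t)(O_t).$$

This is the online one-step estimator of van der Laan and Lendle (2014); see also Luedtke and van der Laan (2016). Its targeted version is defined in section 4.

### 2.1 Independently drawn mechanisms

Divide the coordinates into $K$ blocks. The kernels of block $k$ are indexed measurably by an element $\theta_k$ of a standard Borel space, which we call a *mechanism*. We assume that

$$\theta=(\theta_1,\dots,\theta_K)\sim\pi=\pi_1\otimes\dots\otimes\pi_K,$$

and that, given $\theta$, the data are i.i.d. from $P_0=P_\theta\in\mathcal M$. The estimator does not use $\pi$. The symbols $E$, $o_P$ and $O_P$ refer to the joint law of $\theta$ and the data.

**Definition 1.** *An estimator $\psi_n$ is efficient in $\pi$-probability if $\psi_n-\psi_0=P_nD^*(P_0)+o_P(n^{-1/2})$.*

If $\pi$ is a point mass, this is the usual asymptotic efficiency at $P_0$.

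For $k=0,\dots,K$ let $\mathcal F_t^k=\sigma(\theta_1,\dots,\theta_k,O_1,\dots,O_t)$, and let $P_t^k$ be the law of $O_t$ given $\mathcal F^k_{t-1}$. Thus $P_t^K=P_0$, while $P_t^\circ\equiv P_t^0$ is the Bayes forecast of $O_t$ from the earlier data.

**Lemma 1.** *List the coordinates of $O_1,O_2,\dots$ in order. Given any initial segment of this list, the mechanisms are independent, and observing a coordinate updates only the posterior of its own mechanism. Consequently $P_t^k\in\mathcal M$, and $P_t^{k-1}$ and $P_t^k$ have the same kernels outside block $k$.*

Write $\mathrm{KL}(P',P)=P'\log(dP'/dP)$. Let $I_n$ be the mutual information between $\theta$ and $(O_1,\dots,O_n)$. The cumulative risk of the learner has the standard decomposition

$$\sum_{t=1}^nE\,\mathrm{KL}(P_0,\hat P_t)=I_n+\mathrm{Reg}_n,\qquad \mathrm{Reg}_n\equiv\sum_{t=1}^nE\,\mathrm{KL}(P_t^\circ,\hat P_t).$$

No learner can avoid $I_n$. The regret $\mathrm{Reg}_n$ is the part of the risk that is due to the learner.

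## 3 Asymptotics for the sequentially cross-validated estimator

**Lemma 2.** *If $I_1<\infty$, then $I_n=o(n)$.*

The condition $I_1<\infty$ holds, for instance, if the $P_\theta$ have uniformly bounded densities with respect to a probability measure.

**Theorem 1.** *Consider the setting of section 2, with arbitrary $\pi_1,\dots,\pi_K$. Assume*

*A1: $R(P,P')=0$ whenever $P,P'\in\mathcal M$ have the same kernels outside one block.*

*Then*

$$\hat\psi_n-\psi_0=P_nD^*(P_0)+\frac1n\sum_{t=1}^nR(\hat P_t,P_t^\circ)+\frac1n\sum_{k=0}^KM_n^k,\tag{1}$$

*where $M^k$ is a mean zero martingale for the filtration $\mathcal F^k$. Assume in addition*

*A2: For all $P,P'\in\mathcal M$,*
$$|R(P,P')|\le C\,\mathrm{KL}(P',P),\qquad P'\{\varphi(P)-\varphi(P')\}^2\le C^2\,\mathrm{KL}(P',P).$$

*Then*

$$E\big|\hat\psi_n-\psi_0-P_nD^*(P_0)\big|\le\frac Cn\Big\{\mathrm{Reg}_n+\sqrt{(K+1)(\mathrm{Reg}_n+I_n)}\Big\}.\tag{2}$$

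*In particular, if $I_1<\infty$ and $\mathrm{Reg}_n=o(\sqrt n)$, then $\hat\psi_n$ is efficient in $\pi$-probability.*

**Proof of Theorem 1:** Put $P_t^{-1}=\hat P_t$, and reveal the mechanisms one at a time:

$$\{\varphi(\hat P_t)-\varphi(P_0)\}(O_t)=\sum_{k=0}^Kd_t^k,\qquad d_t^k\equiv\{\varphi(P_t^{k-1})-\varphi(P_t^k)\}(O_t).$$

The variable $d_t^k$ is $\mathcal F_t^k$-measurable. Since $P\varphi(P)=\Psi(P)$,

$$E(d_t^k\mid\mathcal F_{t-1}^k)=P_t^k\varphi(P_t^{k-1})-\Psi(P_t^k)=R(P_t^{k-1},P_t^k).$$

For $k\ge1$ this is zero, by Lemma 1 and A1. For $k=0$ it is $R(\hat P_t,P_t^\circ)$. Setting $M_n^k=\sum_{t\le n}\{d_t^k-E(d_t^k\mid\mathcal F^k_{t-1})\}$ proves (1).

By A2, $\sum_tE|R(\hat P_t,P_t^\circ)|\le C\,\mathrm{Reg}_n$ and

$$E(M_n^k)^2\le\sum_tE(d_t^k)^2\le C^2\sum_tE\,\mathrm{KL}(P_t^k,P_t^{k-1}).$$

For $k=0$ the last sum is $\mathrm{Reg}_n$. For $k\ge1$ it is $I(\theta_k;O_1,\dots,O_n\mid\theta_1,\dots,\theta_{k-1})$, and these terms add up to $I_n$ by the chain rule. The Cauchy–Schwarz inequality gives (2), and Lemma 2 gives the last statement. □

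### 3.1 Remarks about the conditions of Theorem 1

In (1) the remainder is evaluated at the Bayes forecast instead of the truth. The usual argument uses only the filtration $\mathcal F^K$ and bounds the remainder by $C(\mathrm{Reg}_n+I_n)/n$. It therefore needs $I_n=o(\sqrt n)$, which is the $n^{-1/4}$ rate condition. In (2) the unavoidable risk $I_n$ enters only through its square root.

With two blocks, A1 is double robustness. More generally, it is the exact identity for linear parameters on convex models, recalled in section 3.1 of Zheng and van der Laan (2010), applied to one mechanism at a time.

**Longitudinal treatments.** Let $O=(L_1,A_1,\dots,L_T,A_T,Y)$ with binary $A_j$ and $Y\in[0,1]$. Suppose the conditional probability $g_j$ of $A_j=1$ is at least $\delta$, and let $\Psi$ be the mean outcome under treatment at all times. One block consists of the treatments and the other of the remaining coordinates.

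Let $q_j$ be the mean of $Y$ given the history up to $L_j$ when $A_j,\dots,A_T$ are set to 1. Put $w_0=1$ and $w_j=\prod_{i\le j}A_i/g_i$. Then $\varphi(P)=w_TY-\sum_j(w_j-w_{j-1})q_j$ (Bang and Robins, 2005). Let primes refer to $P'$. Iterated conditioning gives $P'w_TY-\Psi(P')=\sum_jP'(w_j-w_{j-1})q_j'$, so that

$$R(P,P')=\sum_{j=1}^TP'\Big\{w_{j-1}\,\frac{g_j'-g_j}{g_j}\,(q_j'-q_j)\Big\}.$$

This proves A1. By Pinsker's inequality and the chain rule, $P'(g_j-g_j')^2\le \mathrm{KL}(P',P)/2$. The intervened conditional law has density at most $\delta^{-T}$ with respect to the observed one, so the same argument gives $P'(q_j-q_j')^2\le\delta^{-T}\mathrm{KL}(P',P)/2$. The first part of A2 follows from the display. The second follows because $\varphi$ is Lipschitz in the $g_j$ and $q_j$.

## 4 Application to the additive causal effect in the nonparametric model

Let $O=(W,A,Y)$ with $A\in\{0,1\}$ and $Y\in[0,1]$, and put $X=(A,W)$. The law $\mu$ of $W$ is fixed, arbitrary and unknown. The mechanism $\theta_1$ is the conditional law of $Y$ given $X$, with mean $Q_0(X)$. The mechanism $\theta_2$ is the propensity score $g_0(W)\in[\delta,1-\delta]$, where $0<\delta\le1/4$. From now on $C$ denotes constants that depend only on $\delta$.

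For a function $f$ of $X$, write $f^\Delta(w)=f(1,w)-f(0,w)$. The target is $\psi_0=\mu Q_0^\Delta$, and

$$\varphi(Q,g)=H_g(X)\{Y-Q(X)\}+Q^\Delta(W),\qquad H_g(a,w)=\frac a{g(w)}-\frac{1-a}{1-g(w)}.$$

We have $1\le|H_g|\le\delta^{-1}$ and $|H_g-H_{g'}|\le\delta^{-2}|g-g'|$. Moreover,

$$E\{H_g(A,w)f(A,w)\}=f^\Delta(w)\quad\text{if }A\sim\text{Bernoulli}(g(w)).\tag{3}$$

Let $\hat Q_t\in[0,1]$ and $\hat g_t\in[\delta,1-\delta]$ be computed from $O_1,\dots,O_{t-1}$. Let $Q_t^\circ$ and $g_t^\circ$ be the posterior means of $Q_0$ and $g_0$ given these observations. Write $\hat H_t$, $H_t^\circ$ and $H_0$ for $H_g$ at $\hat g_t$, $g_t^\circ$ and $g_0$. By Lemma 1,

$$E(Y_t\mid\mathcal F^0_{t-1},X_t)=Q_t^\circ(X_t),\qquad E(A_t\mid\mathcal F^k_{t-1},W_t)=g_t^\circ(W_t)\quad(k=0,1).\tag{4}$$

In sums over $t$, functions are evaluated at $O_t$. We now measure error and regret with the squared error loss:

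$$\begin{aligned}\mathrm{Err}_Q(n)&=\sum_{t\le n}E(\hat Q_t-Q_0)^2,&\mathrm{Reg}_Q(n)&=\sum_{t\le n}E(\hat Q_t-Q_t^\circ)^2,\\ \mathrm{Err}_g(n)&=\sum_{t\le n}E(\hat g_t-g_0)^2,&\mathrm{Reg}_g(n)&=\sum_{t\le n}E(\hat g_t-g_t^\circ)^2.\end{aligned}$$

By orthogonality of conditional expectations,

$$\mathrm{Reg}_Q(n)=\sum_{t\le n}E\{(Y_t-\hat Q_t)^2-(Y_t-Q_t^\circ)^2\}=\mathrm{Err}_Q(n)-\sum_{t\le n}E(Q_t^\circ-Q_0)^2,$$

and likewise for $g$.

**Lemma 3.** *For every $\pi$, $E(Q_t^\circ-Q_0)^2(X_t)\to0$ and $E(g_t^\circ-g_0)^2(W_t)\to0$. Hence $\mathrm{Reg}(n)\le\mathrm{Err}(n)=\mathrm{Reg}(n)+o(n)$ for both learners.*

As in the CV-TMLE, we fit one fluctuation parameter on the pooled validation observations. Let $S_t=\hat H_t$, or let $S_t(a,w)=2a-1$ for the weighted fluctuation. Define

$$\epsilon_n=\arg\min_\epsilon\sum_{t\le n}\frac{\hat H_t}{S_t}(Y_t-\hat Q_t-\epsilon S_t)^2,\qquad\psi_n^*=\frac1n\sum_{t\le n}(\hat Q_t+\epsilon_nS_t)^\Delta.$$

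Let $\hat\psi_n$ and $\hat\sigma_n^2$ be the sample mean and variance of $\hat\varphi_t=\varphi(\hat Q_t,\hat g_t)(O_t)$, $t\le n$.

**Theorem 2.** *Consider the setting above, with $\theta_1$ and $\theta_2$ independent and with arbitrary learners. Put*
$$b(n)=1+\sqrt{\mathrm{Reg}_Q(n)\,\mathrm{Reg}_g(n)}+\sqrt{\mathrm{Err}_Q(n)+\mathrm{Err}_g(n)}.$$

*(a) For every $n$,*

$$E\max_{n/2\le\ell\le n}\ \ell\,\big|\psi_\ell^*-\psi_0-P_\ell D^*(P_0)\big|\le C\,b(n).\tag{5}$$

*(b) The TMLE $\psi_n^*$ is efficient in $\pi$-probability if*

$$\{1+\mathrm{Reg}_Q(n)\}\{1+\mathrm{Reg}_g(n)\}=o(n).\tag{6}$$

*If also $\sigma_0^2\equiv P_0D^*(P_0)^2>0$ almost surely, then the coverage of $\psi_n^*\pm z_{1-\alpha/2}\hat\sigma_n/\sqrt n$, conditional on $\theta$, converges to $1-\alpha$ in $\pi$-probability.*

*(c) If $\sum_j2^{-j/2}b(2^j)<\infty$, then $\psi_n^*$ is asymptotically efficient at $P_\theta$, in the usual sense, for $\pi$-almost every $\theta$.*

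*(d) Suppose that $\mathrm{Reg}_g(n)$ is bounded, and that $\sum_{t\le n}E(\hat Q_t-Q_1)^2=o(n)$ for some $Q_1\in[0,1]$ determined by $\theta$ and possibly different from $Q_0$. If $\sigma_1^2\equiv\mathrm{Var}_{P_0}\varphi(Q_1,g_0)>0$ almost surely, then the one-step estimator satisfies $\sqrt n(\hat\psi_n-\psi_0)/\hat\sigma_n\Rightarrow N(0,1)$ under the joint law.*

**Proof of Theorem 2:** (a) Passing through $\varphi(\hat Q_t,g_t^\circ)$ and $\varphi(Q_0,g_t^\circ)$, we obtain the identity

$$\begin{aligned}\hat\varphi_t-\varphi(Q_0,g_0)={}&(\hat H_t-H_t^\circ)(Q_t^\circ-\hat Q_t)\\&+(\hat H_t-H_t^\circ)(Y_t-Q_t^\circ)\\&+\{H_t^\circ(Q_0-\hat Q_t)-(Q_0-\hat Q_t)^\Delta\}\\&+(H_t^\circ-H_0)(Y_t-Q_0).\end{aligned}\tag{7}$$

The absolute values of the first line, summed over $t\le n$, have expectation at most $\delta^{-2}\sqrt{\mathrm{Reg}_Q\mathrm{Reg}_g}$.

By (3) and (4), the other three lines are martingale differences for $\mathcal F^0$, $\mathcal F^1$ and $\mathcal F^2$, respectively. The third line is $H_t^\circ(Q_0-\hat Q_t)$ minus its conditional mean given $\mathcal F^1_{t-1}$ and $W_t$; this is where independence is used. Their summed variances are at most $\delta^{-4}\mathrm{Reg}_g$, $\delta^{-2}\mathrm{Err}_Q$ and $\delta^{-4}\mathrm{Err}_g$. Doob's inequality now proves (5) with $\hat\psi_\ell$ in place of $\psi_\ell^*$.

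For the targeting step, put

$$U_\ell=\sum_{t\le\ell}\hat H_t(Y_t-\hat Q_t),\qquad U'_\ell=\sum_{t\le\ell}(S_t^\Delta-\hat H_tS_t).$$

Then $\epsilon_\ell=U_\ell/\sum_{t\le\ell}\hat H_tS_t$ and $\ell(\psi_\ell^*-\hat\psi_\ell)=\epsilon_\ell U_\ell'$. Since $\hat H_tS_t\ge1$, we have $|\epsilon_\ell|\le|U_\ell|/\ell$. The summands of $U_\ell$ and $U'_\ell$ can be written as

$$\hat H_t(Y_t-Q_t^\circ)+\hat H_t(Q_t^\circ-\hat Q_t)\quad\text{and}\quad(S_t^\Delta-H_t^\circ S_t)+(H_t^\circ-\hat H_t)S_t.$$

In each, the first term is a bounded martingale difference for $\mathcal F^0$. By the inequalities of Doob and Cauchy–Schwarz,

$$E\max_{\ell\le n}U_\ell^2\le Cn(1+\mathrm{Reg}_Q),\qquad E\max_{\ell\le n}U_\ell'^2\le Cn(1+\mathrm{Reg}_g).$$

Hence $E\max_{n/2\le\ell\le n}|\epsilon_\ell U_\ell'|\le C\sqrt{(1+\mathrm{Reg}_Q)(1+\mathrm{Reg}_g)}\le Cb(n)$, which proves (5).

(b) Under (6) both regrets are $o(n)$, and so are both errors by Lemma 3. Thus $b(n)=o(\sqrt n)$, which gives efficiency. By positivity,

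$$\sum_{t\le n}E\{\hat\varphi_t-\varphi(Q_0,g_0)\}^2\le C(\mathrm{Err}_Q+\mathrm{Err}_g)=o(n),$$

so $\hat\sigma_n-\sigma_0=o_P(1)$. Every subsequence has a further subsequence along which both $o_P$ statements hold conditionally on $\theta$, for almost every $\theta$. Along it the conditional coverage converges to $1-\alpha$, by the central limit theorem and Slutsky's lemma.

(c) By (5), the variables $\max_{2^{j-1}\le\ell\le2^j}\sqrt\ell\,|\psi_\ell^*-\psi_0-P_\ell D^*(P_0)|$ have summable expectations. They therefore converge to zero almost surely, and Fubini's theorem gives the claim.

(d) By (3) and (4), $m_t=\varphi(\hat Q_t,g_t^\circ)-\psi_0$ is a bounded martingale difference for $\mathcal F^1$. Put $r_t=E(\hat g_t-g_t^\circ)^2$. Since $\sum_tr_t<\infty$,

$$\sum_{t\le n}E|\hat\varphi_t-\psi_0-m_t|\le\delta^{-2}\sum_{t\le n}\sqrt{r_t}=o(\sqrt n).$$

As in (b), both $m_t+\psi_0$ and $\hat\varphi_t$ differ from $\varphi(Q_1,g_0)$ by terms whose summed second moments are $o(n)$. Also $P_0\varphi(Q_1,g_0)=\psi_0$. Hence $n^{-1}\sum_tm_t^2$ and $\hat\sigma_n^2$ both converge in probability to $\sigma_1^2$. For bounded martingale differences such that $n^{-1}\sum_tm_t^2$ converges in probability to a positive random variable, $\sum_tm_t/(\sum_tm_t^2)^{1/2}\Rightarrow N(0,1)$ (Hall and Heyde, 1980, Theorems 3.2 and 3.3). This proves (d). □

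### 4.1 Implication for super learning

Consider a countable library of learners for $Q_0$ or for $g_0$, with weights $w_j>0$ that sum to one. At time $t$, average their fits with weights proportional to $w_j\exp(-L_{j,t-1}/2)$, where $L_{j,t-1}$ is the cumulative squared prediction error of learner $j$. This is the exponentially weighted forecaster (Cesa-Bianchi and Lugosi, 2006), a form of online super learner (Benkeser et al., 2018).

For two laws $\nu,\nu'$ of a random regression function, define

$$\mathsf W(\nu,\nu')^2=\inf\ \sup_xE\{f(x)-f'(x)\}^2,$$

where the infimum is over couplings of $f\sim\nu$ and $f'\sim\nu'$. The *Bayes rule for $\nu$* is the posterior mean computed with prior $\nu$. The next lemma collects two standard arguments; for the second see Yang and Barron (1999).

**Lemma 4.** *(a) For every $j$, the regret of the online super learner is at most that of learner $j$ plus $2\log(1/w_j)$.*

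*(b) Suppose the response is binary and all regression functions take values in $[\delta,1-\delta]$. If the true function has law $\nu$, then the Bayes rule for $\nu'$ has regret at most $n\mathsf W(\nu,\nu')^2/\delta$.*

**Corollary 1.** *In the setting of Theorem 2, condition (6) holds in each of the following cases.*

*(a) One function is estimated by an online super learner whose library contains the Bayes rule for the law of its mechanism, and the other learner has $\mathrm{Err}(n)=o(n)$.*

*(b) $Y$ is binary and $Q_0\in[\delta,1-\delta]$. The laws of $Q_0$ and $g_0$ belong to known families whose $\mathsf W$-covering numbers satisfy $\log N_Q(\eta)=O(\eta^{-p_Q})$ and $\log N_g(\eta)=O(\eta^{-p_g})$, where $p_Q,p_g>0$ and $p_Qp_g<4$. Each online super learner uses the Bayes rules for a minimal $2^{-l}$-net of its family, with weights $2^{-l}/N(2^{-l})$, for all $l\ge1$.*

**Proof:** In (a), one regret is bounded by Lemma 4 and the other is $o(n)$. In (b), Lemma 4 bounds each regret by $2l\log2+2\log N(2^{-l})+n4^{-l}/\delta$ for every $l$. Taking $2^l\asymp n^{1/(2+p)}$ gives $O(n^{p/(2+p)})$. The two exponents sum to less than one exactly when $p_Qp_g<4$. □

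Part (a) extends the conclusion of Zheng and van der Laan for randomized trials, in which the law of $g_0$ is a known point mass. Part (b) has the form of the usual entropy condition for the product rate, but it concerns families of *laws* instead of families of functions.

**Example.** Let $W$ be uniform on $[0,1]^d$ and let $Y$ be binary. Attach an independent random sign to every dyadic cube, and let $\xi_l(w)$ be the sign of the cube of side $2^{-l}$ that contains $w$. Put $\Xi=\sum_{l\ge1}l^{-2}\xi_l$, and let $\Xi'$ be an independent copy. Suppose

$$g_0=f+\tau\,\Xi,\qquad Q_0(a,\cdot)=f_a+\tau'\,\Xi'.$$

Here $\tau,\tau'\in(0,1/16]$ are unknown. The functions $f,f_0,f_1$ are fixed and unknown, take values in $[3/8,5/8]$, and lie in a given Hölder ball of smoothness $s>d/2$. They may be aligned in any way.

Coupling two such laws through the same signs shows that Corollary 1(b) applies with $p_Q=p_g=d/s<2$. The TMLE is therefore efficient in $\pi$-probability for all these values of the unknowns.

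Yet neither function can be learned at any polynomial rate. Let $l$ be the least integer with $2^{ld}\ge2n$. With probability at least $1/2$, the cube of level $l$ containing $w$ holds no observation. Its sign is then independent of the data and of all other signs. So *every* estimator of $g_0$ has mean squared error at least $\tau^2l^{-4}/2$, which has order $(\log n)^{-4}$. The same holds for $Q_0$.

### 4.2 Dependent mechanisms and lower bounds

Now let $\Pi$ be any joint law of $\theta=(\theta_1,\theta_2)$. Its common information (Wyner, 1975) is

$$\mathsf C(\Pi)=\inf\{I(Z;\theta):\ \theta_1\text{ and }\theta_2\text{ are independent given }Z\},$$

where $Z$ takes values in a standard Borel space.

**Theorem 3.** *(a) For every $\Pi$ and $\mu$, the TMLE that uses the Bayes forecasts under $\Pi$ satisfies*
$$E|\psi_n^*-\psi_0|\le C\{n^{-1/2}+\mathsf C(\Pi)/n\}.$$

*(b) Let $\mu$ be uniform on $[0,1]$. For all $n\ge1$ and $c\ge0$, with constants depending only on $\delta$,*

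$$\sup_{\Pi:\ \mathsf C(\Pi)\le c}\ \inf_{\psi_n}\ E|\psi_n-\psi_0|\ \asymp\ \min\Big(1,\ \frac1{\sqrt n}+\frac cn\Big),$$

*where the infimum is over all estimators.*

*(c) Let $\mu$ be uniform on $[0,1]$, let $0<r_Q,r_g\le n$, and take $\hat Q_t=\hat g_t=1/2$. For every estimator $\psi_n$ there is a product law $\pi$ with $\mathrm{Reg}_Q(n)\le r_Q$ and $\mathrm{Reg}_g(n)\le r_g$ under which $E|\psi_n-\psi_0|\ge\sqrt{r_Qr_g}/(128n)$.*

Part (c) shows that the product of regrets cannot be improved. It is the lower bound of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) in the present notation, and we include it because the same construction proves (b).

**Proof of Theorem 3:** (a) Fix $Z$ as in the definition, with the data independent of $Z$ given $\theta$. Apply Theorem 2(a) conditionally on $Z$. The regrets then compare the forecasts that ignore $Z$ with those that use it. By Pinsker's inequality, the chain rule and data processing, the mean over $Z$ of $\mathrm{Reg}_Q+\mathrm{Reg}_g$ is at most

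$$\frac12\sum_{t\le n}\big\{I(Z;Y_t\mid\mathcal F^0_{t-1},X_t)+I(Z;A_t\mid\mathcal F^0_{t-1},W_t)\big\}\le\frac12I(Z;\theta).$$

Also $b(n)\le1+(\mathrm{Reg}_Q+\mathrm{Reg}_g)/2+\sqrt{2n}$ and $E|P_nD^*(P_0)|\le Cn^{-1/2}$. Average over $Z$ and take the infimum. This proves (a). Since the estimator $0$ has error at most one, it also proves the upper bound in (b).

For the lower bounds we use the following fact. Suppose two equally likely hypotheses have target values that differ by $\gamma$, and laws of the sample at total variation distance at most $1/2$. Then every estimator has mean absolute error at least $\gamma/4$.

Let $Y$ be binary and $Q_0(0,\cdot)=1/2$. Under $P^{(0)}$ let $g_0=Q_0(1,\cdot)=1/2$. Let $\chi_1,\dots,\chi_N$ be the first $N$ Rademacher functions on $[0,1]$, and let $0<\alpha,\beta\le1/4$. Under $P^{(j)}$ let

$$g_0=\frac{1+\alpha\chi_j}2,\qquad Q_0(1,\cdot)=\frac12-\frac{\beta\chi_j}{2(1+\alpha\chi_j)}.$$

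The target is $0$ under $P^{(0)}$ and $\alpha\beta/\{2(1-\alpha^2)\}\ge\alpha\beta/2$ under $P^{(j)}$. The function $dP^{(j)}/dP^{(0)}-1$ equals $(\alpha-\beta)\chi_j$ on $\{A=1,Y=1\}$, $(\alpha+\beta)\chi_j$ on $\{A=1,Y=0\}$, and $-\alpha\chi_j$ on $\{A=0\}$. These $N$ functions are orthogonal in $L^2(P^{(0)})$, each with squared norm $\alpha^2+\beta^2/2$. For $n$ observations, the chi-squared divergence of the uniform mixture of the alternatives from the null is therefore

$$\frac{(1+\alpha^2+\beta^2/2)^n-1}N\le\frac{e^{n(\alpha^2+\beta^2/2)}}N.\tag{8}$$

Let $Z=0$ with probability $1/2$, and otherwise let $Z$ be uniform on $\{1,\dots,N\}$. Put $P_0=P^{(Z)}$. If (8) is at most one, then the total variation distance is at most $1/2$, and every estimator has error at least $\alpha\beta/8$.

For (c), take $\alpha=\frac14\sqrt{r_g/n}$, $\beta=\frac14\sqrt{r_Q/n}$ and $N$ large. The lower bound then holds at one of the $P^{(j)}$, $0\le j\le N$. The point mass there is a product law, with $\mathrm{Reg}_g\le n\alpha^2\le r_g$ and $\mathrm{Reg}_Q\le n\beta^2\le r_Q$.

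For (b) with $c\ge2$, take $N=\lceil e^c\rceil$ and $\alpha^2=\beta^2=\min\{c/(3n),1/16\}$. Then (8) is at most one. The common information is at most the entropy of $Z$, which is $\log2+\frac12\log N\le c$. This gives a lower bound of order $\min(1,c/n)$.

Finally, for any $c\ge0$, fix $g_0=1/2$ and let $Q_0(1,\cdot)$ equal $1/2$ or $1/2+1/(4\sqrt n)$ with equal probability. The common information is zero, and the Kullback–Leibler divergence between the two laws of the sample is at most $1/8$. This gives the lower bound $1/(16\sqrt n)$, which also dominates a constant multiple of $c/n$ when $c<2$. □

### 4.3 Discussion of the conditions of Theorems 2 and 3.

Independence of the mechanisms does not mean absence of confounding. In the example, $f$ may equal $f_1$, and that shared part must still be learnable at a rate faster than $n^{-1/4}$. The requirement disappears only for the variation that is private to one mechanism. Theorem 3 makes this quantitative: root-$n$ estimation is guaranteed by common information of order $\sqrt n$, and by no larger order.

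The conclusions of Theorem 2(b) and (c), once established under $\pi$, also hold under every joint law that is absolutely continuous with respect to $\pi$. Indeed, convergence in probability and almost sure convergence are preserved by such a change of measure.

Theorem 2(d) concerns an inconsistent outcome learner, a case that Zheng and van der Laan left for future work. Its coverage statement is averaged over the draw, and so is weaker than the conditional statement in (b).

## 5 The targeted MLE using V-fold sample splitting.

We return to independent mechanisms in the setting of section 4. Write $\|\cdot\|$ for the $L^2(P_0)$ norm. Fix $V\ge2$, let $V$ divide $n$, and put $m=n-n/V$. Let $P_{n,v}$ be the empirical distribution of validation fold $v$.

From the other $m$ observations we compute $\hat Q^v\in[0,1]$ and a covariate $\hat H^v$ with $1\le(2a-1)\hat H^v\le\delta^{-1}$. With $S^v=\hat H^v$ or $S^v=2a-1$, define $\epsilon_n$ and the estimator by

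$$\sum_vP_{n,v}\hat H^v(Y-\hat Q^v-\epsilon_nS^v)=0,\qquad\psi_n^V=\frac1V\sum_vP_{n,v}(\hat Q^v+\epsilon_nS^v)^\Delta.$$

When $\hat H^v=S^v=H_{\hat g^v}$, this is the CV-TMLE of Zheng and van der Laan (2010, section 4.1). Within a fold we label the training sample $O_1,\dots,O_m$, and compute $\hat Q_t,\hat g_t,Q_t^\circ,g_t^\circ$ along this sequence.

There is a new difficulty. The remainder tests the error of the outcome fit in a direction that depends on the points at which that fit was trained. The following lemma shows that this dependence does no harm, whatever the law of the outcome mechanism.

**Lemma 5.** *Let $\tilde Q$ be a nonrandom convex combination of the $Q_t^\circ$ with $m/4<t\le m+1$. Let $h$ be a function of $x$ that is determined by $\theta_2$ and $X_1,\dots,X_m$ and satisfies $|h|\le M$ for a constant $M$. Then $P_0h(Q_0-\tilde Q)=O_P(m^{-1/2})$. If $\|h\|=o_P(1)$, then $P_0h(Q_0-\tilde Q)=o_P(m^{-1/2})$.*

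**Theorem 4.** *Suppose that the mechanisms are independent and that the treatment learner uses only treatments and covariates. Then $\psi_n^V$ is efficient in $\pi$-probability in each of the following cases.*

*(a) (The original CV-TMLE.) $\hat H^v=S^v=H_{\hat g^v}$ with $\hat g^v\in[\delta,1-\delta]$, and the quantities $\rho_n=\max_v\|\hat Q^v-Q^\circ_{m+1}\|$ and $e_n=\max_v\|\hat g^v-g_0\|$ satisfy*
$$\rho_n+e_n=o_P(1),\qquad\rho_ne_n=o_P(n^{-1/2}).$$

*(b) (Averaged initial estimators.) Condition (6) holds, $S^v=2a-1$, $\hat Q^v$ is the average of $\hat Q_t$ over $m/4<t\le m/2$, and $\hat H^v$ is the average of $\hat H_t$ over $m/2<t\le m$.*

In particular, the original CV-TMLE needs no rate condition if it uses the Bayes rule for the outcome regression and any consistent treatment learner of this kind.

**Proof of Theorem 4:** In both cases, Lemma 3 gives $\|\hat Q^v-Q_0\|+\|\hat H^v-H_0\|=o_P(1)$. Since $\hat H^vS^v\ge1$, Chebyshev's inequality given $\theta$ and the training sample yields

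$$|\epsilon_n|\le\max_v|P_0\hat H^v(Q_0-\hat Q^v)|+O_P(n^{-1/2})=o_P(1).\tag{9}$$

Put $\varphi^v=\hat H^v(Y-\hat Q^v)+(\hat Q^v)^\Delta$. The equation for $\epsilon_n$ gives

$$\psi_n^V=\frac1V\sum_vP_{n,v}\big[\varphi^v+\epsilon_n\{(S^v)^\Delta-\hat H^vS^v\}\big].$$

The same use of Chebyshev's inequality shows that

$$(P_{n,v}-P_0)\{\varphi^v-\varphi(Q_0,g_0)\}=o_P(n^{-1/2}),\qquad(P_{n,v}-P_0)\{(S^v)^\Delta-\hat H^vS^v\}=O_P(n^{-1/2}).$$

Computing the $P_0$-means with (3), we obtain the expansion of Zheng and van der Laan:

$$\psi_n^V-\psi_0=P_nD^*(P_0)+\frac1V\sum_vP_0(\hat H^v-H_0)(Q_0-\hat Q^v-\epsilon_nS^v)+o_P(n^{-1/2}).\tag{10}$$

It remains to show that each term of the sum is $o_P(n^{-1/2})$.

(a) Take $\tilde Q=Q_{m+1}^\circ$. Lemma 5 with $h=\hat H^v$, together with (9), gives $|\epsilon_n|\le C\rho_n+O_P(n^{-1/2})$. Lemma 5 with $h=\hat H^v-H_0$ gives $P_0(\hat H^v-H_0)(Q_0-\tilde Q)=o_P(n^{-1/2})$. The rest of the term is at most $Ce_n(\rho_n+|\epsilon_n|)=o_P(n^{-1/2})$.

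(b) Let $\tilde Q$ be the average of $Q_t^\circ$ over $m/4<t\le m/2$. By Jensen's inequality, $E\|\tilde Q-\hat Q^v\|^2\le C\,\mathrm{Reg}_Q(n)/n$. Lemma 5 with $h=\hat H^v$ and (9) give

$$\epsilon_n=O_P\big(\sqrt{(1+\mathrm{Reg}_Q(n))/n}\big).\tag{11}$$

Let $f$ be either $Q_0-\hat Q^v$ or $S^v$. For $t>m/2$ this function is $\mathcal F^1_{t-1}$-measurable. The variable $\eta_t=\hat H_t(X_t)f(X_t)-f^\Delta(W_t)$ has conditional means

$$E(\eta_t\mid\mathcal F^2_{t-1})=P_0(\hat H_t-H_0)f$$

and, by (4),

$$E(\eta_t\mid\mathcal F^1_{t-1})=\int(g_t^\circ-\hat g_t)\Big\{\frac{f(1,\cdot)}{\hat g_t}+\frac{f(0,\cdot)}{1-\hat g_t}\Big\}d\mu=P_0h_tf,$$

where $h_t=(g_t^\circ-\hat g_t)|\hat H_tH_0|$. Subtracting either mean from $\eta_t$ gives martingale differences with variance at most $CE\|f\|^2$. Let $h$ be the average of $h_t$ over $m/2<t\le m$. Comparing the two martingales, we find

$$E\{P_0(\hat H^v-H_0)f-P_0hf\}^2\le\frac CnE\|f\|^2.\tag{12}$$

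The function $h$ is bounded by $\delta^{-2}$, is determined by $\theta_2$ and $X_1,\dots,X_m$, and satisfies $E\|h\|^2\le C\,\mathrm{Reg}_g(n)/n\to0$.

For $f=Q_0-\hat Q^v$, the right side of (12) is $o(1/n)$. By Lemma 5 and Cauchy–Schwarz,

$$P_0hf=P_0h(Q_0-\tilde Q)+P_0h(\tilde Q-\hat Q^v)=o_P(n^{-1/2})+O_P\big(\sqrt{\mathrm{Reg}_Q\mathrm{Reg}_g}/n\big).$$

For $f=S^v$, (12) gives $P_0(\hat H^v-H_0)S^v=O_P(\sqrt{(1+\mathrm{Reg}_g)/n})$, and in (10) this is multiplied by (11). Under (6), both contributions are $o_P(n^{-1/2})$. □

## 6 Concluding remarks.

When the mechanisms are drawn independently, inference depends on how close the learners come to the best possible learners. The difficulty of the learning problem affects only a term that is asymptotically negligible. This gives a direct route from the oracle inequality of the super learner to the central limit theorem.

Three limitations should be kept in mind. The gain holds in probability, or almost surely, over the draw; for two fixed mechanisms we recover the usual product of errors. The oracle inequality controls regret only if the library contains a candidate that is close to the Bayes rule, and we give no test of this. Finally, for the original V-fold estimator we replace only the outcome error by a regret. Our proof for both errors uses averaging and the weighted fluctuation.

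## 7 Appendix

**Proof of Lemma 1:** We argue by induction along the list of coordinates. Suppose that, given the history so far, $\theta$ has law $\nu_1\otimes\dots\otimes\nu_K$. Let the next coordinate belong to block $l$, with kernel $\kappa_{\theta_l}$ at this history. Disintegrate

$$\nu_l(d\theta_l)\,\kappa_{\theta_l}(do)=\kappa^\circ(do)\,\nu_l'(d\theta_l\mid o),\qquad\kappa^\circ=\int\kappa_{\theta_l}\,d\nu_l.$$

On standard Borel spaces this can be done measurably in the history. Multiplying by the remaining factors shows that the new posterior is the old product with $\nu_l$ replaced by $\nu_l'$.

By the product form, the law of this coordinate given the history and $\theta_1,\dots,\theta_k$ is $\kappa_{\theta_l}$ if $l\le k$ and $\kappa^\circ$ if $l>k$. Passing from $k-1$ to $k$ therefore changes only the kernels of block $k$. Each $\kappa^\circ$ is a mixture of allowed laws, so $P_t^k\in\mathcal M$. □

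**Proof of Lemma 2:** Let $O'$ be a further draw from $P_\theta$. By the chain rule and conditional independence,

$$I_{t+1}-I_t=I(\theta;O'\mid O_1,\dots,O_t)=I_1-I(O_1,\dots,O_t;O').$$

The last term increases to $I(O_1,O_2,\dots;O')$. The infinite sequence determines $P_\theta$ almost surely, so this limit is at least $I(P_\theta;O')=I_1$. Hence $I_{t+1}-I_t\to0$. □

**Proof of Lemma 3:** Fix a finite partition $\mathcal P$ of the range of $X$. Predict $Q_0(X_t)$ by the average of the earlier outcomes in the cell of $X_t$, or by zero if there are none. The conditional expectation $Q_t^\circ(X_t)$ has no larger mean squared error. By the law of large numbers and bounded convergence,

$$\limsup_tE(Q_t^\circ-Q_0)^2(X_t)\le E\,P_0\{Q_0-E_{P_0}(Q_0\mid\mathcal P)\}^2.$$

The right side tends to zero along refining partitions that generate the $\sigma$-field. The argument for $g$ is the same. □

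**Proof of Lemma 4:** (a) Put $\Gamma_t=\sum_jw_j\exp(-L_{j,t}/2)$, so that $\Gamma_0=1$. The function $u\mapsto e^{-u^2/2}$ is concave on $[-1,1]$. Hence the loss of the super learner at time $t$ is at most $-2\log(\Gamma_t/\Gamma_{t-1})$. Its cumulative loss is at most $-2\log\Gamma_n\le L_{j,n}+2\log(1/w_j)$. Take expectations and subtract the loss of the Bayes rule.

(b) Condition on the $n$ regressors, which are independent of the regression function. By Pinsker's inequality and the chain rule, the regret is at most half the expected divergence between the laws of the $n$ responses under $\nu$ and $\nu'$. The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/\{p'(1-p')\}$. By joint convexity, every coupling therefore bounds the divergence by $n\sup_xE\{f(x)-f'(x)\}^2/\{\delta(1-\delta)\}$. Take the infimum over couplings and use $2(1-\delta)\ge1$. □

**Proof of Lemma 5:** Put $k=\lfloor m/4\rfloor$ and $\mathcal D=\sigma(\theta_2,X_1,\dots,X_m)$, which is independent of $\theta_1$. In this proof $P_0$ acts only on functions of $X$, so it is determined by $\theta_2$.

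*Comparison with linear estimators.* Given $\theta_2$ and $O_1,\dots,O_{t-1}$, the variables $X_t,\dots,X_m$ are independent of $\theta_1$. By Lemma 1, it follows that

$$P_0hQ_t^\circ=E(P_0hQ_0\mid\mathcal D,Y_1,\dots,Y_{t-1}).$$

For $t>m/4$, its mean squared error given $\mathcal D$ is thus at most that of $\sum_{i\le k}b_iY_i$, for every $\mathcal D$-measurable $b\in\mathbb R^k$. By convexity the same is true of $P_0h\tilde Q$.

Let $\Phi(x)$ be the map $\theta_1\mapsto Q_0(x)$, viewed as an element of the separable Hilbert space $\mathbb H=L^2(\pi_1)$. Its norm is at most one. Put $z=P_0h\Phi$. Given $\mathcal D$ and $\theta_1$, the $Y_i$ are independent, with means $Q_0(X_i)$ and variances at most one. Therefore

$$\begin{aligned}E\big[\{P_0h(Q_0-\tilde Q)\}^2\mid\mathcal D\big]&\le\min_b\Big\{|b|^2+\Big\|z-\sum_{i\le k}b_i\Phi(X_i)\Big\|_{\mathbb H}^2\Big\}\\&=\Big\langle z,\Big(\mathrm{Id}+\sum_{i\le k}\Phi(X_i)\otimes\Phi(X_i)\Big)^{-1}z\Big\rangle.\end{aligned}$$

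This is the ridge form of the duality for balancing weights (cf. Hirshberg and Wager, 2021). Write $f_u=\langle u,\Phi(\cdot)\rangle$. The last expression is the supremum of $(P_0hf_u)^2$ over $\|u\|_{\mathbb H}^2+kP_kf_u^2\le1$. It is therefore at most $s_k^2$, where

$$s_k=\sup\{|P_0hf_u|:\ \|u\|_{\mathbb H}\le1,\ P_kf_u^2\le1/k\}.$$

By the conditional Chebyshev inequality, it suffices to prove both claims for $s_k$.

*Removing the dependence of $h$ on the sample.* Fix $L>0$ and put $\Lambda(y)=(|y|-L/\sqrt k)_+$. This function is 1-Lipschitz, vanishes at zero, and satisfies $\Lambda(y)\le\sqrt k\,y^2/(4L)$. Since $|f_u|\le L/\sqrt k+\Lambda(f_u)$, every $u$ in the definition of $s_k$ satisfies

$$\sqrt k\,|P_0hf_u|\le L\|h\|+\frac M{4L}+M\sqrt k\,(P_0-P_k)\Lambda(f_u).\tag{13}$$

The last term does not involve $h$.

*Bounding the empirical process.* The operator $(P_k-P_0)\Phi\otimes\Phi$ has expected squared Hilbert–Schmidt norm at most $1/k$. Hence, for any fixed $r>0$, with probability tending to one all the above $u$ lie in

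$$\mathcal U_r=\{u:\ \|u\|_{\mathbb H}\le1,\ P_0f_u^2\le r^2\}.$$

Let $\zeta=\sqrt k\sup_{u\in\mathcal U_r}(P_0-P_k)\Lambda(f_u)$, which is nonnegative. Let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality (Boucheron et al., 2013, Chapter 11) give

$$E(\zeta\mid\theta_2)\le2E\Big(\sup_{u\in\mathcal U_r}\Big\langle u,\ k^{-1/2}\sum_{i\le k}\xi_i\Phi(X_i)\Big\rangle\ \Big|\ \theta_2\Big).$$

We bound this as in Mendelson (2002). The operator $\Sigma=P_0\Phi\otimes\Phi$ has eigenvalues $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$. The set $\mathcal U_r$ lies in the ellipsoid $\langle u,(\mathrm{Id}+\Sigma/r^2)u\rangle\le2$. By Cauchy–Schwarz,

$$E\zeta\le2\sqrt2\,E\Big(\sum_j\frac{\lambda_j}{1+\lambda_j/r^2}\Big)^{1/2}\le2\sqrt2\,E\Big(\sum_j\min(\lambda_j,r^2)\Big)^{1/2}\equiv\omega(r).$$

The bound $\omega(r)$ depends on neither $k$ nor $L$, and it tends to zero as $r\to0$ by dominated convergence.

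By (13), with probability tending to one, $\sqrt k\,s_k\le L\|h\|+M/(4L)+M\zeta$. Taking $L=r=1$ gives $s_k=O_P(k^{-1/2})$. If $\|h\|=o_P(1)$, then taking $L$ large and $r$ small gives $s_k=o_P(k^{-1/2})$. □
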